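# The Size of a Decision Tree That Can Be Relabeled for Every Accuracy–Discrimination Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaf relabeling lowers the discrimination of a decision tree without retraining it. We ask how large one tree must be if its relabelings are to match every binary classification tree with $s$ leaves, up to an additive error $\delta$ in accuracy and in each of $k$ discrimination measures. For fixed $k$, $s\ge5$ and small $\delta$, we determine the worst-case number of leaves up to a constant factor in the exponent. It is $s^{\Theta(\log(1/\delta))}$ for $k=1$ and $s^{\Theta(\delta^{-(k-1)/(k+1)})}$ for $k\ge2$, with constants that depend on $k$. Hence, for one binary sensitive attribute that is not used at prediction time, the exponent is logarithmic under demographic parity and of order $\delta^{-1/3}$ under equalized odds. For an arbitrary class of binary base classifiers, the same exponents give the worst-case number of classifiers that a randomized model must evaluate per individual in order to serve all trade-offs.

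## 1 Introduction

Kamiran, Calders and Pechenizkiy [14] proposed to grow one decision tree and then meet a non-discriminatory constraint by changing the labels of its leaves. They related the choice of labels to KNAPSACK. They also observed that a splitting criterion which gathers information about the sensitive attribute can make relabeling cheaper. The attraction of the method is that a single tree serves every tolerance:

*A lender deploys one tree in several countries. Each regulator permits a different amount of discrimination, and the rules change over time. The lender wants to respond by changing leaf labels only, and to lose almost nothing compared with a competitor who retrains for every rule.*

**Problem statement.** We ask how large such a tree must be, whatever the algorithm that grows it. The competitor may use any tree with $s$ leaves. Some relabeling of our tree must do as well, up to $\delta$, in accuracy and in $k$ discrimination measures. We show that the worst-case answer is $s^{\Theta_k(q_k(\delta))}$ leaves, where

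$$q_1(\delta)=\log_2(1/\delta),\qquad q_k(\delta)=\delta^{-(k-1)/(k+1)}\quad(k\ge2).$$

Throughout, $k$ is fixed, classification is binary, and $\delta$ is small.

**Proposed solution.** We retrain for a net of trade-offs, and let each individual consult only a few of the retrained trees. Which trees to consult turns out to be a question about vectors that does not involve the data. Given a hidden subset of a list of vectors, we must inspect few membership bits and output a random subset whose expected sum is almost that of the hidden one.

**List of Contributions:**

1. *One measure.* A randomized search with determinant-weighted pivots consults $O(\log(1/\delta))$ base classifiers per individual.
2. *Several measures.* A one-sided sparsification lemma gives $O_k(\delta^{-(k-1)/(k+1)})$, with no logarithmic factor.
3. *Ordinary trees.* When the base classifiers are trees, both constructions yield a deterministic tree with deterministic relabelings.
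4. *Lower bounds.* Both exponents are optimal up to constant factors (for tree size, when $s\ge5$). In particular, equalized odds needs an exponent of order $\delta^{-1/3}$. This drops to $O(\log(1/\delta))$ if the tree may test the sensitive attribute.

**Outline.** Section 2 explains the difficulty and Section 3 discusses related work. Section 4 states the theorems and reduces them to the question about vectors. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes.

## 2 Motivation

There is a direct way to obtain a tree that serves all trade-offs. Each $s$-leaf tree has an accuracy and $k$ discrimination values, and thus defines a point in $\mathbb R^{k+1}$. The convex hull of these points is within $\delta$ of a polytope with $O_k(\delta^{-k/2})$ vertices [6]. Overlaying the trees behind these vertices gives, with randomized labels, the exponent $O_k(\delta^{-k/2})$. This is $\delta^{-1/2}$ for one measure and $\delta^{-1}$ for two.

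With one measure the trade-offs are ordered, which suggests a binary search. But the retrained trees need not be consistent with each other. An individual may be accepted, rejected and accepted again as the constraint tightens. The population may also be such that these reversals are what makes the trees accurate. Section 5.1 shows that, with the right random pivots, the errors caused by reversals cancel in expectation.

With two measures there is a real obstacle. There can be $m$ subpopulations, each of mass about $1/m$ and each worth accepting under only one of $m$ trade-offs, with a margin of about $1/m^2$. If $\delta\ll m^{-3}$, most of them must be found, and a search for one gives no information about the others. Section 5.2 shows that, up to constants, this example and its higher-dimensional versions are the worst case.

## 3 Related Work

Post-processing a fixed predictor can be far from optimal [12, 23]. The alternative is to retrain for each constraint, through cost-sensitive reductions [1] or exact tree optimization [2, 15]. The linear description of trade-offs in Section 4.1 is standard [1, 16].

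The closest line of work is omniprediction [11], where one predictor is post-processed to compete with a class of models for many objectives. Hu et al. [13] and Globus-Harris et al. [10] extend it to fairness constraints, so the existence of a model that serves all trade-offs is known. Later work obtains near-optimal sample complexity [9, 18, 19]. Gibbs and Tibshirani [9] fit one classifier per point of a cost grid and combine them in a two-player game, and Section 4.3 follows that outline. These constructions combine polynomially many base classifiers in $1/\delta$. We bound the number that must be *evaluated on one individual*, which is what governs the size of a tree. We know of no earlier logarithmic upper bound for this quantity, nor of matching bounds for $k$ measures. Bateni et al. [5] minimize a different resource, the number of linear scores needed against linear comparators.

Several of our techniques have precedents.

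- Charging the errors of a random pivot to triples is familiar from ranking [3, 4], and determinant weights give unbiased estimates in regression [7].
- Combinatorial Bernoulli factories [17] also output a vertex with a prescribed mean, though from biased coins.
- Two-sided sparsification of zonotopes in $\mathbb R^{k+1}$ to $n$ terms has optimal error $n^{-1/2-3/(2k)}$ [20]. Our Lemma 3 is one-sided and gives up a constant factor in return for a smaller error. Its deletion step is in the spirit of [22].
- Fixing one random seed per cell of small mass is used in [18].
- Substituting parities to turn depth into size is standard [21].

## 4 Problem Statement

### 4.1 Discrimination Measures

A *dataset* is a finitely supported probability distribution on tuples. A tuple consists of an attribute vector $x$, sensitive attributes, and a class $Y\in\{+,-\}$. A classifier $C$ maps $x$ to $\{0,1\}$, where $1$ stands for $+$. A randomized classifier is identified with its probability of predicting $1$. A *discrimination measure* has the form

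$$disc_j(C)=\mathbb E[C\mid E_j]-\mathbb E[C\mid E_j'],$$

where $E_j,E_j'$ are events of positive probability determined by the sensitive attributes and the class.

For a binary sensitive attribute $B$, the measure of [14], *demographic parity*, compares $B=0$ with $B=1$. *Equal opportunity* makes this comparison among tuples with $Y=+$. *Equalized odds* makes it within each class, and so consists of two measures [12].

Given $k$ measures, define $v(x)\in\mathbb R^{k+1}$ by

$$v_0(x)=P(Y=+\mid x)-P(Y=-\mid x),\qquad v_j(x)=\frac{P(E_j\mid x)}{P(E_j)}-\frac{P(E_j'\mid x)}{P(E_j')}.$$

The *profile* of $C$ is $z(C)=\mathbb E[C(x)v(x)]$. Then $acc(C)=P(Y=-)+z_0(C)$ and $disc_j(C)=z_j(C)$. Moreover

$$\mathbb E\|v(x)\|_1\le\kappa:=2k+1.\tag{1}$$

The upper bounds use no property of $v$ other than (1). In particular, they do not depend on the sizes of the groups.

### 4.2 Universal Trees

Trees are binary, and their tests come from a fixed family of binary functions of $x$. A *relabeling* assigns a label in $\{0,1\}$ to each leaf.

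**Definition 1.** A tree $T$ is *$\delta$-universal* for a class $\mathcal H$ of classifiers if for every $C\in\mathcal H$ some relabeling $T'$ of $T$ satisfies

$$acc(T')\ge acc(C)-\delta,\qquad |disc_j(T')|\le|disc_j(C)|+\delta\quad(j=1,\dots,k).$$

Let $\mathcal H_s$ be the class of trees with at most $s$ leaves.

**Theorem 1.** *For every $k\ge1$ there are $c_k,c_k',\delta_k>0$ such that the following holds for $0<\delta\le\delta_k$ and $s\ge5$.*

*(a) For every dataset, family of tests and $k$ discrimination measures, some tree with at most $s^{c_k'q_k(\delta)}$ leaves is $\delta$-universal for $\mathcal H_s$. The relabelings can be chosen with $\|z(T')-z(C)\|_\infty\le\delta$.*

*(b) There is a dataset with binary attributes, tested one at a time, on which every $\delta$-universal tree for $\mathcal H_s$ has at least $s^{c_kq_k(\delta)}$ leaves. The measures can be demographic parity for $k$ binary sensitive attributes that are not part of $x$. They can also be equal opportunity ($k=1$) or equalized odds ($k=2$) for one such attribute.*

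Thus, for all $\epsilon$ at once, the best relabeling with discrimination at most $\epsilon+\delta$ is within $\delta$ of the accuracy of the best $s$-leaf tree with discrimination at most $\epsilon$.

The second theorem concerns arbitrary base classifiers. A *randomized tree over $\mathcal H$ of depth $q$* is a finitely supported distribution on trees of depth at most $q$ whose tests are members of $\mathcal H$. For these, a relabeling may assign any probability to each leaf of each tree.

**Theorem 2.** *For every $k\ge1$ there are $c_k,c_k',\delta_k>0$ such that the following holds for $0<\delta\le\delta_k$.*

*(a) For every dataset, $k$ measures and nonempty class $\mathcal H$ of deterministic classifiers, some randomized tree over $\mathcal H$ of depth at most $c_k'q_k(\delta)$ is $\delta$-universal for $\mathcal H$. Again the profiles can be matched within $\delta$ in every coordinate.*

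*(b) For each choice of measures in Theorem 1(b), there are a dataset and a class $\mathcal H$ for which depth at least $c_kq_k(\delta)$ is necessary.*

### 4.3 From Trade-Offs to Subset Sums

A *procedure* adaptively reads bits of a hidden vector $h\in\{0,1\}^m$ and outputs a vector $y\in\{0,1\}^m$. Both upper bounds rest on the next theorem, which is proved in Sections 5.1 and 5.2.

**Theorem 3.** *Let $\theta_1,\dots,\theta_m\in\mathbb R^{k+1}$ satisfy $\|\theta_i\|_\infty=1$, with no two linearly dependent if $k=1$. Let $\pi$ be a probability vector and put $\Phi(y)=\sum_i\pi_iy_i\theta_i$. For $0<\delta\le1/2$ there is a randomized procedure that always reads $O_k(q_k(\delta))$ bits and satisfies*

$$\|\mathbb E\,\Phi(y)-\Phi(h)\|_\infty\le\delta\qquad\text{for every }h\in\{0,1\}^m.$$

*For $k=1$ it reads at most $4\log_2(1/\delta)+3$ bits.*

Fix a $\delta$-net $\theta_1,\dots,\theta_m$ of $\{\theta:\|\theta\|_\infty=1\}$ in the maximum norm, with $m=O_k(\delta^{-k})$. After a small perturbation, no two of its vectors are linearly dependent. Let $h_i\in\mathcal H$ maximize $\theta_i\cdot z(\cdot)$. Running a procedure on $h(x)=(h_1(x),\dots,h_m(x))$ defines $m$ randomized classifiers $g_i(x)=\mathbb E\,y_i$.

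**Lemma 1.** *If $v$ satisfies (1), there is a randomized procedure reading $O_k(q_k(\delta))$ bits such that, for every $C\in\mathcal H$, the point $z(C)$ is within $\ell_1$-distance $2\kappa\delta$ of $\operatorname{conv}\{z(g_1),\dots,z(g_m)\}$.*

*Proof.* Consider the zero-sum game in which one player picks an index $i$, and the other picks a deterministic procedure obeying the bound of Theorem 3. The second player pays $\theta_i\cdot(z(h_i)-z(g_i))$. This game is finite. Against a mixed strategy $\pi$, the procedure of Theorem 3 pays

$$\sum_i\pi_i\,\theta_i\cdot(z(h_i)-z(g_i))=\mathbb E_x\big[v(x)\cdot\big(\Phi(h(x))-\mathbb E\,\Phi(y)\big)\big]\le\kappa\delta.\tag{2}$$

By the minimax theorem, a single randomized procedure satisfies

$$\theta_i\cdot(z(h_i)-z(g_i))\le\kappa\delta\qquad\text{for all }i.\tag{3}$$

Let $\|\theta\|_\infty=1$ and choose $i$ with $\|\theta-\theta_i\|_\infty\le\delta$. Since $\|z(C)-z(g_i)\|_1\le\kappa$, the choice of $h_i$ and (3) give $\theta\cdot(z(C)-z(g_i))\le2\kappa\delta$. The claim follows by separation. □

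*Proof of Theorem 2(a).* The procedure is a randomized tree over $\mathcal H$, and each leaf determines $y$. A convex combination $\sum_i\lambda_iz(g_i)$ is the profile of the relabeling that gives each leaf the probability $\sum_i\lambda_iy_i$. Apply Lemma 1 with $\delta/(2\kappa)$ in place of $\delta$. □

## 5 Solutions

### 5.1 One Discrimination Measure

Let $k=1$. Put $a_i=\pi_i\theta_i\in\mathbb R^2$, $\sigma_i=2h_i-1$ and $d_{ij}=|\det(a_i,a_j)|$. For a set $I$ of indices let $A(I)=\sum_{\{i,j\}\subseteq I}d_{ij}$. We write $|\cdot|$ for the Euclidean norm.

**Algorithm 1: Pivot Search**

1. Set $y=0$, $I=\{i:\pi_i>0\}$ and $R=\lceil2\log_2(1/\delta)\rceil$.
2. Repeat $R$ times, stopping early if $|I|\le1$:
   - Draw $\{i,j\}\subseteq I$ with probability $d_{ij}/A(I)$. Read $h_i,h_j$ and copy them to $y_i,y_j$.
   - Let $\Gamma$ be the open cone spanned by $\sigma_ia_i$ and $\sigma_ja_j$. For $l\in I$, set $y_l=1$ if $a_l\in\Gamma$, and $y_l=0$ if $-a_l\in\Gamma$.
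   - Remove from $I$ all indices assigned in this round.
3. If $I\ne\emptyset$, draw $i\in I$ with probability proportional to $|a_i|$ and read $h_i$. For $l\in I$, set $y_l=h_i$ if $a_l\cdot a_i\ge0$, and $y_l=1-h_i$ otherwise.

*Proof of Theorem 3 for $k=1$.* At most $2R+1\le4\log_2(1/\delta)+3$ bits are read. Let $\hat y$ agree with $h$ on $I$ and with $y$ elsewhere. Initially $\Phi(\hat y)=\Phi(h)$, and at the end $\hat y=y$. Assigning $y_l\ne h_l$ changes $\Phi(\hat y)$ by $-\sigma_la_l$.

*A round has no bias.* Call $\{i,j,l\}\subseteq I$ *bad* if $0$ is a strictly positive combination of $\sigma_ia_i,\sigma_ja_j,\sigma_la_l$. With pivots $i,j$, index $l$ is assigned wrongly exactly when $-\sigma_la_l\in\Gamma$, that is, when $\{i,j,l\}$ is bad. The expected change of $\Phi(\hat y)$ is therefore

$$-\frac1{A(I)}\sum_{\{i,j,l\}\text{ bad}}\big(d_{jl}\,\sigma_ia_i+d_{il}\,\sigma_ja_j+d_{ij}\,\sigma_la_l\big).$$

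Three pairwise independent vectors in the plane have one linear dependency up to scale. By Cramer's rule, the absolute values of its coefficients are proportional to $d_{jl},d_{il},d_{ij}$. For a bad triple the coefficients have equal signs, so every term of the sum is zero.

*A round halves $A$ in expectation.* View the lines spanned by the $a_l$ as points on the circle of lines through the origin, and view pairs as chords. The pivot chord cuts this circle into two arcs, one of which corresponds to $\Gamma\cup-\Gamma$. The new set $I'$ lies in the other arc. So every pair in $I'$ is disjoint from the pivot chord and does not cross it. Hence

$$\mathbb E\,A(I')\le\frac1{A(I)}\sum d_ed_{e'},$$

where the sum is over ordered pairs $(e,e')$ of disjoint, non-crossing chords in $I$. For four points in cyclic order, the Plücker identity reads

$$d_{13}d_{24}=d_{12}d_{34}+d_{14}d_{23}.$$

Thus the non-crossing pairs carry exactly half of the weight of all disjoint pairs, and that weight is at most $A(I)^2$. It follows that $\mathbb E\,A(I')\le A(I)/2$. Initially $A(I)\le\sum_{i<j}2\pi_i\pi_j\le1$. So $\mathbb E\,A(I)\le2^{-R}\le\delta^2$ when Step 3 starts.

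*The last step has small bias.* Let $L=\sum_{l\in I}|a_l|$. Pivot $i$ assigns $l$ wrongly if and only if pivot $l$ assigns $i$ wrongly, and in that case $\sigma_ia_i\cdot\sigma_la_l\le0$. Let $\varphi\le90^\circ$ be the angle between the two lines. Such a pair contributes to the expected change a vector of length

$$\frac{\big|\,|a_i|\sigma_la_l+|a_l|\sigma_ia_i\big|}{L}=\frac{2|a_i||a_l|\sin(\varphi/2)}{L}\le\frac{\sqrt2\,d_{il}}{L}.$$

Since $A(I)\le L^2/2$, the total is at most $\sqrt2A(I)/L\le\sqrt{A(I)}$. The overall bias is therefore at most $\mathbb E\sqrt{A(I)}\le\delta$. □

### 5.2 Several Discrimination Measures

Let $k\ge2$ and $\alpha=(k-1)/(k+1)$. The constants $M_1,M_2,M_3,\Lambda,c$ below depend only on $k$. We write $t_+=\max(t,0)$.

We use the theorem of Bronshtein and Ivanov [6]: for $0<\eta\le1$, every nonempty compact convex subset of $[-1,1]^k$ is within Hausdorff distance $\eta$ of a polytope with $O_k(\eta^{-(k-1)/2})$ vertices.

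**Lemma 2.** *There is $M_1\ge1$ with the following property. Let $\mathcal A$ be a set of affine functions on $\mathbb R^k$ that is closed under positive scaling, and let $0<\eta\le1$. Then there is $F\subseteq\mathcal A$ with $|F|\le M_1\eta^{-(k-1)/2}$ such that, for every $g\in\mathcal A$ whose $k+1$ coefficients lie in $[-2,2]$, the set $\{x\in[-1,1]^k:g(x)>\eta\}$ is covered by at most $k+1$ sets $\{g'>0\}$ with $g'\in F$.*

*Proof.* Scale the nonzero members of $\mathcal A$ so that their coefficient vectors have maximum norm $1$. They then lie on the $2(k+1)$ facets of a cube, and each facet is a copy of $[-1,1]^k$.

On each facet, apply [6] with precision $\eta'=\eta/(6k)$ to the closed convex hull of the members lying there. By Carathéodory's theorem, every vertex of the polytope is within $2\eta'$ of a convex combination of $k+1$ members. Put these members in $F$.

Every scaled member is now within $3\eta'$ of the convex hull of the elements of $F$ on its facet. By Carathéodory again, it is within $3\eta'$ of a convex combination of $k+1$ of them. As functions on $[-1,1]^k$, the two differ by at most $3k\eta'=\eta/2$. If $g(x)>\eta$, the scaled version of $g$ exceeds $\eta/2$ at $x$. So the combination is positive at $x$, and hence so is one of its terms. □

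**Lemma 3.** *There is $M_2\ge1$ with the following property. Let $\mu$ be a probability distribution on finitely many vectors $b_i$ lying on one facet of $[-1,1]^{k+1}$, and let $n\ge1$ be an integer. There is a multiset $S$ of indices with $n/2\le|S|\le n$ such that, for all $u\in\mathbb R^{k+1}$,*

$$\frac1n\sum_{i\in S}(u\cdot b_i)_+\le M_2\Big(\sum_i\mu_i(u\cdot b_i)_++n^{-1/\alpha}\|u\|_1\Big).$$

*Proof.* By symmetry assume $b_i=(1,x_i)$, and regard $\mu$ as a distribution on the points $x_i\in[-1,1]^k$. For $j\ge0$ put

$$\tau_j=\frac{2^j}{4M_1n},\qquad\eta_j=4^{-j}n^{-2/(k-1)}.$$

Apply Lemma 2 to $\{g:\mu(g>0)\le\tau_j\}$ with precision $\eta_j$. This gives at most $M_1n2^{j(k-1)}$ sets $\{g'>0\}$, each of mass at most $\tau_j$. We call them the *sets of level $j$*.

*Choice of $S$.* Draw $n$ independent points from $\mu$. Delete every sample point that lies in a set of level $0$. In expectation this deletes at most $n/4$ points.

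For $j\ge1$, also delete all points in any set of level $j$ that contains more than $\Lambda2^j$ points of the original sample. The number $N$ of sample points in such a set is binomial with mean at most $2^j$. Since $N\le2^N$,

$$\mathbb E\big[N\,\mathbf 1\{N>\Lambda2^j\}\big]\le2^{-\Lambda2^j}\,\mathbb E\,4^N\le(e^32^{-\Lambda})^{2^j}.$$

Choose $\Lambda\ge1$ so large that $\sum_{j\ge1}M_12^{j(k-1)}(e^32^{-\Lambda})^{2^j}\le1/4$. In total, at most $n/2$ points are deleted in expectation. So some outcome $S$ has at least $n/2$ points, none in a set of level $0$, and at most $\Lambda2^j$ in each set of level $j\ge1$.

*The inequality.* Let $\|u\|_1=1$ and $f(x)=u\cdot(1,x)$. Let $t_j\in[0,1]$ be the least $t\ge0$ with $\mu(f>t)\le\tau_j$. The sequence $t_j$ is nonincreasing and eventually zero. The covering property of Lemma 2 applies to $f-t_j$. Hence no point of $S$ has $f>t_0+\eta_0$, and at most $(k+1)\Lambda2^j$ points of $S$ have $f>t_j+\eta_j$.

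Integrate the number of points with $f>t$ over the intervals $[t_j+\eta_j,\ t_{j-1}+\eta_{j-1}]$, $j\ge1$. This gives

$$\sum_{i\in S}f(x_i)_+\le(k+1)\Lambda\Big(\sum_{j\ge1}2^j(t_{j-1}-t_j)+3\eta_0\Big).$$

On the other hand, $\mu(f>t)>\tau_{j-1}$ for $0\le t<t_{j-1}$. Therefore

$$\sum_i\mu_if(x_i)_+\ge\sum_{j\ge1}\tau_{j-1}(t_{j-1}-t_j)=\frac1{8M_1n}\sum_{j\ge1}2^j(t_{j-1}-t_j).$$

As $\eta_0/n=n^{-1/\alpha}$, the lemma holds with $M_2=8(k+1)\Lambda M_1$. □

The next lemma makes the sparsifier proportional to $\pi$ in expectation.

**Lemma 4.** *There are $M_3\ge1$ and $c\in(0,1)$ with the following property. Let $b_1,\dots,b_m\in\mathbb R^{k+1}$ satisfy $\|b_i\|_\infty=1$, let $\pi$ be a probability vector, and let $0<\varepsilon\le1$. There is a random vector $W\ge0$, taking finitely many values, with $\mathbb E\,W=c\pi$. It always has at most $M_3\varepsilon^{-\alpha}$ nonzero entries and satisfies*

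$$\sum_iW_i(u\cdot b_i)_+\le\sum_i\pi_i(u\cdot b_i)_++\varepsilon\|u\|_1\qquad\text{for all }u.\tag{4}$$

*Proof.* Call $W\ge0$ *admissible* if it satisfies the support bound and (4). The admissible vectors form a compact set that contains $0$ and is closed under decreasing entries within the nonnegative orthant. We must show that $c\pi$ lies in its convex hull. By separation, it suffices to show that for every $\xi\ge0$ with $\xi\cdot\pi=1$, some admissible $W$ has $\xi\cdot W\ge c$.

If some $\xi_i\ge1/\varepsilon$, take $W=\varepsilon e_i$. Otherwise, discard the indices with $\xi_i<1/2$ or $\pi_i=0$. They contribute at most $1/2$ to $\xi\cdot\pi$. Group the remaining indices by a facet containing $b_i$ and by the integer $t\ge0$ with $2^{t-1}\le\xi_i<2^t$. Then $t\le1+\log_2(1/\varepsilon)$, and a group $G$ with parameter $t$ has mass $\pi(G)\le2^{1-t}$.

Apply Lemma 3 to $\pi$ conditioned on $G$, with $n_t=\lceil(\varepsilon2^{t/2})^{-\alpha}\rceil$. Give each selected copy of an index the weight $\pi(G)/n_t$. Let $W'$ be the sum of these weights over all groups. It has three properties.

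- Its support has size at most $2(k+1)\sum_tn_t=O_k(\varepsilon^{-\alpha}+\log(2/\varepsilon))$. This is at most $M_3\varepsilon^{-\alpha}$ for a suitable $M_3$.
- A group contributes at least $2^{t-1}\pi(G)/2\ge\frac14\sum_{i\in G}\pi_i\xi_i$ to $\xi\cdot W'$. So $\xi\cdot W'\ge1/8$.
- Since $n_t^{-1/\alpha}\le\varepsilon2^{t/2}$ and $\sum_{t\ge0}2^{1-t/2}<7$,
$$\sum_iW_i'(u\cdot b_i)_+\le M_2\sum_i\pi_i(u\cdot b_i)_++14(k+1)M_2\,\varepsilon\|u\|_1.$$

Hence $W'/(14(k+1)M_2)$ is admissible, and $c=1/(112(k+1)M_2)$ works. □

**Algorithm 2: Sparse Correction**

1. Set $y=0$ and $\rho=1-c/2$. Let $R$ be the least integer with $\rho^R\le\delta$.
2. For $t=1,\dots,R$:
   - Put $b_i=(1-2y_i)\theta_i$ and $\varepsilon_t=(c/2)\rho^{t-1}$. Draw $W$ from Lemma 4 with $\varepsilon=\varepsilon_t$.
   - Read $h_i$ on the support of $W$, and compute $\Delta=\sum_iW_i(h_i-y_i)\theta_i$.
   - Choose $p\in[0,1]^m$ with $\|\Delta-\sum_ip_i\pi_ib_i\|_\infty\le\varepsilon_t$.
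   - Flip each bit $y_i$ with probability $p_i$.

*Proof of Theorem 3 for $k\ge2$.* Each vector $(h_i-y_i)\theta_i$ is either $0$ or $b_i$. So $u\cdot\Delta$ is at most the left side of (4). The right side of (4) is the support function of the convex set

$$\Big\{\sum_ip_i\pi_ib_i+e\ :\ p\in[0,1]^m,\ \|e\|_\infty\le\varepsilon_t\Big\}.$$

Hence $\Delta$ lies in this set, and the required $p$ exists.

Flipping $y_i$ changes $\Phi(y)$ by $\pi_ib_i$. Also, $\mathbb E[\Delta\mid y]=c(\Phi(h)-\Phi(y))$. Thus the bias $\beta_t=\|\mathbb E\,\Phi(y)-\Phi(h)\|_\infty$ after round $t$ satisfies

$$\beta_0\le1,\qquad\beta_t\le(1-c)\beta_{t-1}+\varepsilon_t.$$

By induction $\beta_t\le\rho^t$, so $\beta_R\le\delta$. The number of bits read is at most $M_3\sum_{t\le R}\varepsilon_t^{-\alpha}$. This is a geometric sum, and $\rho^{R-1}>\delta$, so it is $O_k(\delta^{-\alpha})$. □

### 5.3 Tree Construction and Relabeling

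We now remove the randomness, both from the tree and from its labels.

*Proof of Theorem 1(a).* For a set $U$ of attribute vectors let $\omega(U)=\mathbb E[\|v\|_1\mathbf 1_U]$. The total weight is at most $\kappa$. With $m$ as in Section 4.3, put

$$\tau=\frac{\delta^2}{\kappa\ln(2m(k+1))}.$$

Start with a single leaf. As long as some test divides some leaf into two parts of weight at least $\delta\tau/s$ each, make that split. The resulting tree has at most $\kappa s/(\delta\tau)$ leaves. Call a leaf *heavy* if its weight exceeds $\tau$, and *light* otherwise.

*Heavy leaves.* Let $C\in\mathcal H_s$ and let $\ell$ be heavy. Every test has an outcome whose weight within $\ell$ is below $\delta\tau/s$. Follow the path of $C$ that takes the other outcome at each test. This path has fewer than $s$ tests, so $C$ is constant on $\ell$ outside a set of weight at most $\delta\tau$. There are at most $\kappa/\tau$ heavy leaves. Labeling them by these constants reproduces their contribution to $z(C)$ within $\kappa\delta$.

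*Light leaves.* Let $z'$ be the profile obtained by setting $v=0$ on the heavy leaves. Apply Lemma 1 to $z'$ and $\mathcal H_s$, and let $q$ be its bound on the number of bits read.

For each light leaf, independently draw one deterministic procedure from the randomized one. Attach it below that leaf, replacing each reading of $h_i$ by a copy of the tree $h_i$. Each attached tree has at most $s^q$ leaves. Let $T$ be the resulting tree. Let $G_i$ be the labeling of the attached trees by the output bit $y_i$. Then $\mathbb E\,z'(G_i)=z'(g_i)$.

Each coordinate of $z'(G_i)$ is a sum of independent terms, one per light leaf $\ell$. The term of $\ell$ ranges over an interval of length at most $\omega(\ell)$, and $\sum_\ell\omega(\ell)^2\le\kappa\tau$. By Hoeffding's inequality, a deviation greater than $\delta$ has probability at most

$$2e^{-2\delta^2/(\kappa\tau)}<\frac1{m(k+1)}.\tag{5}$$

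We can therefore fix $T$ so that $\|z'(G_i)-z'(g_i)\|_\infty\le\delta$ for all $i$.

Given $C$, Lemma 1 provides a probability vector $\lambda$ such that $\sum_i\lambda_iz'(G_i)$ is within $(2\kappa+1)\delta$ of $z'(C)$ in each coordinate. For each light leaf, independently draw $i\sim\lambda$ and use the labels $G_i$ below that leaf. By (5) again, some outcome is within $\delta$ of its mean in each coordinate. Together with the heavy leaves, this gives a relabeling $T'$ with $\|z(T')-z(C)\|_\infty\le(3\kappa+2)\delta$.

The tree $T$ has $s^{q+1}\cdot O_k(\delta^{-3}\log(1/\delta))=s^{O_k(q_k(\delta))}$ leaves. Rescaling $\delta$ completes the proof. □

**Corollary 1.** *Let $\delta$ be sufficiently small.*

*(a) If the binary sensitive attribute $B$ is part of $x$ and may be tested, then for $s\ge5$ some tree with $s^{O(\log(1/\delta))}$ leaves is $\delta$-universal for $\mathcal H_s$ under equalized odds.*

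*(b) For every dataset and nonempty class $\mathcal H$ of deterministic classifiers, there is a randomized tree over $\mathcal H$ of depth $O(\log(1/\delta))$ with the following property. For all false-positive and false-negative costs in $[0,1]$, some relabeling has expected cost within $\delta$ of the best in $\mathcal H$.*

*Proof.* Both upper bounds hold for any $v$ satisfying (1). For (a), split on $B$. In branch $b$, use the case $k=1$ with the two coordinates $P(Y=\pm,B=b\mid x)/P(Y=\pm,B=b)$. This matches the true and false positive rates of both groups within $\delta/2$, and hence the accuracy and both gaps within $\delta$. For (b), use $v=(P(Y=+\mid x),P(Y=-\mid x))$ with error $\delta/2$. □

Although the randomized tree has many leaves, it can be learned from few examples.

**Corollary 2.** *Let $\mathcal H$ have VC dimension $d$. Suppose the probabilities $P(E_j),P(E_j')$ are known and at least $p_0$. With probability at least $1-\beta$, a randomized tree as in Theorem 2(a) can be found from*

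$$O_k\!\left(\frac{d+\log(1/(\delta\beta))}{p_0^2\,\delta^2}\right)$$

*independent examples and $O_k(\delta^{-k})$ calls to a weighted empirical risk minimizer for $\mathcal H$.*

*Proof.* An example gives a vector $V$ with $V_0=\pm1$ according to its class and $V_j=\mathbf 1_{E_j}/P(E_j)-\mathbf 1_{E_j'}/P(E_j')$. Then $\mathbb E[V\mid x]=v(x)$ and $\|V\|_1\le\kappa/p_0$. By VC uniform convergence, a first sample of the stated size estimates all profiles in $\mathcal H$ within $\delta$ in $\ell_1$. Let $h_i$ be the empirical maximizer for $\theta_i$. This adds $2\delta$ to the bound of Lemma 1.

On a second sample of size $n$, run Hedge [8] over the indices $i$. In round $t$, run the procedure of Theorem 3 for the current weights $\pi^t$, and give index $i$ the gain $(\theta_i\cdot V_t)(h_i(x_t)-y_i)$. By (2), the $\pi^t$-weighted gain has conditional mean at most $\kappa\delta$. The regret bound of Hedge and Azuma's inequality show that, with probability at least $1-\beta/2$, the uniform mixture of the $n$ procedures satisfies (3) up to an additional $O\big((\kappa/p_0)\sqrt{\log(m/\beta)/n}\big)$. Rescaling $\delta$ completes the proof. □

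## 6 Lower Bounds

We prove Theorems 1(b) and 2(b) with one construction. It uses only the inequalities $acc(T')\ge acc(C)-\delta$ and $disc_j(T')\le disc_j(C)+\delta$, for competitors with $disc_j(C)\ge0$. So it also covers the one-sided constraints of [14].

**Realizing a vector field.** Any $v$ with $\mathbb E\,v=0$ and $\|v(x)\|_\infty\le1/2$ arises from a dataset. For demographic parity, let $Y,B_1,\dots,B_k$ be independent given $x$, with

$$P(Y=+\mid x)=\frac{1+v_0}2,\qquad P(B_j=0\mid x)=\frac12+\frac{v_j}4.$$

For equalized odds, write $v_+=v_1$ and $v_-=v_2$, and let

$$P(Y=\pm,B=b\mid x)=\frac14\pm\frac{v_0}4+(-1)^b\frac{v_\pm}8.$$

For equal opportunity take $v_2=0$ in this formula. In each case, substitution into Section 4.1 returns $v$.

**The dataset.** A hidden index $J$ equals $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,m\}$. Each value of $J$ has its own bit pattern $(\phi_1(J),\dots,\phi_m(J))$ and a vector $w_J\in[-1/2,1/2]^{k+1}$ whose last $k$ coordinates are nonpositive. We take $\phi_i(0)=0$ and $w_0=(-1/2,0,\dots,0)$. The remaining patterns and vectors are chosen below, together with $\gamma>0$ and directions $\theta_i=(1,-\lambda_i)$, $\lambda_i\in[0,1]^k$, so that

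$$\gamma\le\theta_i\cdot w_J\le\tfrac12\ \text{ if }\phi_i(J)=1,\qquad\theta_i\cdot w_J\le-\gamma\ \text{ if }\phi_i(J)=0.\tag{6}$$

The attributes are a bit $X_0$ and $m$ blocks of $r$ bits, where $r=\lfloor\log_2(s-1)\rfloor\ge2$.

- With probability $1/2$, all attributes are $0$ and $v=-\mathbb E\,w_J$.
- Otherwise $X_0=1$, the index $J$ is drawn, and $v=w_J$. Given $J$, the blocks are independent, and block $i$ is uniform among the strings of parity $\phi_i(J)$.

Thus $\mathbb E\,v=0$. Let $C_i$ predict $1$ when $X_0=0$ or block $i$ has odd parity. It is a tree with $2^r+1\le s$ leaves, and

$$disc_j(C_i)=-\tfrac12\,\mathbb E\big[(1-\phi_i(J))\,w_{J,j}\big]\ge0.$$

Since $\theta_i\cdot w_0=-1/2$, (6) gives $\theta_i\cdot\mathbb E\,w_J\le0$. So $C_i$ maximizes $C(x)\,\theta_i\cdot v(x)$ at every $x$.

Let $T$ be $\delta$-universal with $N$ leaves, and let $T_i$ be its relabeling for $C_i$. Then

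$$\mathbb E\big[\,|\theta_i\cdot v|\,|C_i-T_i|\,\big]=\theta_i\cdot(z(C_i)-z(T_i))\le(k+1)\delta.$$

From now on we condition on $X_0=1$. By (6),

$$P\big(T_i\ne\phi_i(J)\big)\le2(k+1)\delta/\gamma.\tag{7}$$

**Completed blocks.** We may assume that no path of $T$ tests an attribute twice or tests $X_0$. A test *completes* a block if it reads the last unread bit of that block. Let $Q$ be the number of blocks completed on the path taken, and let $\ell$ be the leaf reached.

The answer to a non-completing test is a uniform bit, independent of $J$ and of all earlier answers. The chain rule therefore gives, for any distribution of $J$ and with entropies in bits,

$$I(J;\ell)\le\mathbb E\,Q,\qquad\log_2N\ge H(\ell)\ge(r-1)\,\mathbb E\,Q.\tag{8}$$

Since $s\le2^{r+1}$ and $r\ge2$, this implies $N\ge s^{\mathbb EQ/3}$. It remains to find a distribution of $J$ under which $\mathbb E\,Q=\Omega_k(q_k(\delta))$.

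**One measure.** Let $m=\lfloor1/(8\sqrt\delta)\rfloor$. For $1\le i,J\le m$ put

$$\phi_i(J)=\mathbf 1\{J\le i\},\qquad\lambda_i=\frac im,\qquad w_J=\Big(-\frac{J-1/2}{2m},\,-\frac12\Big).$$

Then $\theta_i\cdot w_J=(i-J+1/2)/(2m)$, so (6) holds with $\gamma=1/(4m)$.

Condition on $J\ne0$. By (7), each $T_i$ errs with probability at most $32m\delta$. So all $m$ of them are correct with probability at least $1-32m^2\delta\ge1/2$, and in that case they determine $J$. Fano's inequality and (8) give

$$\mathbb E\,Q\ge\tfrac12\log_2m-1=\Omega(\log(1/\delta)).$$

**Several measures.** Let $n=\lfloor(64k(k+1)\delta)^{-1/(k+1)}\rfloor$ and $m=n^{k-1}$. Let $p_1,\dots,p_m$ be the points of the grid $\{1/n,2/n,\dots,1\}^{k-1}$. For $1\le i,J\le m$ put $\phi_i(J)=\mathbf 1\{J=i\}$ and

$$\lambda_i=\Big(p_i,\ 1-\frac{|p_i|^2}k\Big),\qquad w_J=\frac1{4k}\Big(\frac1{2n^2}-|p_J|^2-k,\ -2p_J,\ -k\Big).$$

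These vectors lie in the required ranges, and

$$\theta_i\cdot w_J=\frac1{4k}\Big(\frac1{2n^2}-|p_i-p_J|^2\Big).$$

So (6) holds with $\gamma=1/(8kn^2)$. The events $J=i$ and $J=0$ each have probability at least $1/(2m)$. Hence (7) gives

$$P(T_i=0\mid J=i)+P(T_i=1\mid J=0)\le\frac{4m(k+1)\delta}\gamma\le\frac12.$$

A leaf whose path does not complete block $i$ has the same probability under $J=i$ as under $J=0$. Whatever its label, it contributes this probability to the left side. So, given $J=0$, every block is completed with probability at least $1/2$. Therefore

$$\mathbb E[Q\mid J=0]\ge m/2=\Omega_k\big(\delta^{-(k-1)/(k+1)}\big).$$

This proves Theorem 1(b). □

*Proof of Theorem 2(b).* Take $r=1$ and $\mathcal H=\{C_1,\dots,C_m\}$. Given $X_0=1$, evaluating $C_i$ reveals $\phi_i(J)$ and nothing else, so $Q$ is at most the depth. Let $\ell$ consist of the tree drawn, which is independent of $J$, together with the leaf reached. Inequality (7), the first inequality of (8), and both bounds on $\mathbb E\,Q$ hold as before. Randomized labels do not affect them, since these depend only on $\ell$ and on independent coins. □

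## 7 Conclusions

For a fixed number of discrimination measures, we determined the worst-case cost of replacing retraining by relabeling, up to a constant factor in the exponent of the tree size. With one measure, logarithmically many retrained models per individual suffice. With $k\ge2$ measures the number is of order $\delta^{-(k-1)/(k+1)}$, and no splitting criterion can improve on this. For equalized odds, the polynomial exponent is the price of not using the sensitive attribute at prediction time.

The results have limits. The constants depend on $k$, and the lower bounds use large, specially built datasets. The constructions assume access to optimal base classifiers, and we make no claim about running time. In particular, Lemma 4 is an existence statement. An efficient version of that lemma, the dependence on $k$, and the case of more than two classes remain open here.
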